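\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Amax}{\bar{A}}
\newcommand{\Bmax}{\bar{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indi}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Minimax control of end-user energy storage\\ under unknown correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storage policies are usually computed by counting how often prices and demands occur in past data, and then assuming that the future is independent or Markovian with these frequencies. We solve the control problem without that assumption. We consider one battery with conversion losses, non-negative prices, and rate limits that do not depend on the battery level. Given finite hourly histograms, transition frequencies or window frequencies, we determine the largest long-run average savings that can be guaranteed on all inputs with these frequencies. A stationary two-threshold policy attains this value, and there is a Markov-modulated input on which no controller does better, even one that knows its law. The exact thresholds solve a linear program whose size does not depend on the battery capacity. For stationary finite-valued inputs, the guarantee converges to the optimum under a known law as the windows grow. Finally, an online version attains on every sequence the guarantee for that sequence's own frequencies, with a regret of optimal order.
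\end{abstract}

\section{Introduction}\label{sec:intro}

Under dynamic pricing, a household or data center with a battery can buy energy in cheap hours and consume it in expensive ones. How much to store depends on the prices and demands that lie ahead. The user does not know their law, and has only a record of the past.

Van de Ven, Hegde, Massouli\'e and Salonidis~\cite{VHMS13} showed that a two-threshold policy is optimal when price and demand follow a known Markov process; see~\cite{Secomandi10,HD15} for related models. To apply the result, they collect hourly histograms over one month, assume that different hours are independent, discretize the battery level and run policy iteration.

This procedure leaves two questions. The first is what the data really justify. Histograms say nothing about independence, and transition counts do not imply the Markov property. In fact, the procedure can lose money on an input whose histograms are exactly right (Example~\ref{exa:loss}). The second question is how to find the thresholds. They are derived in~\cite{VHMS13} only for special cases, and finite-horizon storage problems with independent slots are \#P-hard~\cite{HNO18}.

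In this paper we keep the measured frequencies and drop every other assumption on the dynamics. We show that the resulting problem has an exact and efficient solution. Our setting is one battery with non-negative prices and level-independent rate limits. The frequencies have finite support, and the criterion is the long-run average savings. The results are as follows.
\begin{itemize}
\item Among all history-dependent policies, a stationary two-threshold policy has the best guarantee. No controller can improve on it for a certain Markov-modulated input with the given frequencies. Both the policy and this input are found by linear programming in polynomial time, without discretizing the battery level (Theorem~\ref{thm:minimax}).
\item With hourly histograms in which only the price is random, the thresholds are the node potentials of one minimum-cost flow problem (Theorem~\ref{thm:flow}).
\item For every stationary finite-valued input, the guarantee obtained from windows of $n+1$ slots increases to the optimum under a known law. For Markov inputs the gap is $O(1/n)$, whatever the mixing time (Theorem~\ref{thm:windows}).
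\item The frequencies need not be known in advance. An online policy attains the guarantee for the realized frequencies of any sequence of $T$ slots, with a regret of the optimal order $\sqrt{T}$ (Theorem~\ref{thm:online}).
\end{itemize}
The key step is to describe a policy by curves that assign a target battery level to each marginal value of energy. The savings of such a policy have a lower bound on every path that is additive over slots and concave in the curves. We then prove that maximizing this bound loses nothing in the worst case.

Several approaches to storage control avoid a probabilistic model. Lyapunov policies~\cite{UUNS11,QCYR16} have an optimality gap that vanishes for large batteries. They use a quadratic potential, which corresponds to a single linear curve, whereas we find the best potentials for a battery of any size. Competitive algorithms~\cite{CZC16} are compared with a clairvoyant controller, with ratios that depend on the price range. Asgari and Neely~\cite{AN26} bound the regret against a fixed class of disturbance-action policies. These works do not determine what can be guaranteed from given statistics.

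Robust dynamic programming~\cite{Iyengar05} requires that the adversary's choices at different stages and states do not constrain each other. Without this property, robust Markov decision problems are NP-hard in general~\cite{WKR13}, and robust inventory problems can be time inconsistent~\cite{XG21}. Frequency constraints do not have this property. The classical theory of optimization with given marginals~\cite{MN79,ADSY12} treats decisions taken before or after all uncertainty is revealed. Its answer differs from the sequential one (Example~\ref{exa:spread}).

Closest in spirit are two works outside energy storage. Kardaras and Robertson~\cite{KR21} maximize the worst-case growth rate of a frictionless portfolio, given an invariant density and a covariance structure. Their optimal strategy is also generated by a potential. Mannor and Shimkin~\cite{MS03} study which functions of the empirical frequencies can be guaranteed in finite stochastic games. Our proofs use shadow prices for stored energy, as in~\cite{CFGZ19}, and a finite form of the duality argument behind Strassen's theorem and weak optimal transport~\cite{Strassen65,GRST17}.

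Section~\ref{sec:model} describes the model, and Section~\ref{sec:structure} gives the minimax policy. Section~\ref{sec:thresholds} determines the thresholds more explicitly, and Section~\ref{sec:data} treats longer windows and learning. Extensions and conclusions follow in Sections~\ref{sec:outlook} and~\ref{sec:conclusions}. The proofs are collected in the appendix.

\section{Model}\label{sec:model}

We use the battery model of~\cite{VHMS13} with constant rate limits. The battery level at the start of slot $t=0,1,\dots$ is $B(t)\in[0,\Bmax]$. Each slot has a \emph{type} $x$ from a finite set $\Omega$, which specifies a price $p(x)\ge0$ and a demand $d(x)\ge0$. Let $\eta_c,\eta_d\in(0,1]$ be the charging and discharging efficiencies, and let $\Amax_c,\Amax_d$ be the finite rate limits. In a slot of type $x$, the change $\delta=B(t+1)-B(t)$ must lie in
\begin{equation}\label{eqn:U}
U_x=\big[-\min\{\Amax_d,d(x)/\eta_d\},\ \eta_c\Amax_c\big].
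\end{equation}
With $a^+=\max\{a,0\}$, it changes the user's bill by
\begin{equation}\label{eqn:gamma}
\gamma_x(\delta)=p(x)\big(\delta^+/\eta_c-\eta_d(-\delta)^+\big).
\end{equation}
We call \eqref{eqn:U}--\eqref{eqn:gamma} the \emph{base model}, and we call it \emph{lossless} if $\eta_c=\eta_d=1$.

Results that mention neither term need only the following properties. The set $U_x$ is a compact interval containing $0$. The function $\gamma_x$ is convex and piecewise linear, with $\gamma_x(0)=0$ and with slopes in $[0,\Lambda]$ for some $\Lambda>0$. In the base model one may take $\Lambda=\max_xp(x)/\eta_c$.

To describe the available statistics, we let each type lead from a modulating state $m^-(x)$ to a modulating state $m^+(x)$, both in a finite set $\M$. The types are thus the edges of a directed multigraph on $\M$. An \emph{input} is a deterministic or random walk $X(0),X(1),\dots$ in this graph, so that $m^+(X(t))=m^-(X(t+1))$. It is not affected by the user's actions. Three choices are of particular interest.
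\begin{itemize}
\item \emph{Hourly histograms.} Here $\M=\{0,\dots,H-1\}$, the state $m^-(x)$ is the hour of the slot, and $m^+(x)=m^-(x)+1$ modulo $H$.
\item \emph{Transition frequencies.} A type is a pair $(z,z')$ of consecutive observations of price, demand and side information. It leads from $z$ to $z'$, and has the price and demand of $z'$.
\item \emph{Window frequencies.} A type is a word of $n+1$ observations. It leads from the first $n$ to the last $n$, and has the price and demand of the final observation.
\end{itemize}

The data are a probability vector $\mu$ on $\Omega$. Long-run frequencies of a walk are \emph{balanced}, so we require
\begin{equation}\label{eqn:balance}
\sum_{x:\,m^-(x)=m}\mu(x)=\sum_{x:\,m^+(x)=m}\mu(x),\qquad m\in\M.
\end{equation}
An input is \emph{consistent} with $\mu$ if $T^{-1}\sum_{t<T}\mathbb{P}(X(t)=x)\to\mu(x)$ for all $x$. It need not be stationary.

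A policy chooses $B(t+1)$ after observing $X(0),\dots,X(t)$, and may randomize. Its savings over $T$ slots are
\begin{equation*}
S_T=-\sum_{t<T}\gamma_{X(t)}\big(B(t+1)-B(t)\big).
\end{equation*}
Our goal is to solve
\begin{equation}\label{eqn:problem}
\sup_{\text{policies}}\ \inf_{\substack{\text{inputs consistent}\\ \text{with }\mu}}\ \liminf_{T\to\infty}\frac{\E S_T}{T}.
\end{equation}

\section{The structure of the minimax policy}\label{sec:structure}

A \emph{threshold curve} is a non-increasing function from $[0,\Lambda]$ to $[0,\Bmax]$. Its value at $\lambda$ is the level that the user wishes to hold when a unit of stored energy costs $\lambda$. Given one curve for each modulating state, $\beta=(\beta_m)_{m\in\M}$, define
\begin{align*}
\Phi_m(\lambda)&=\int_0^\lambda\beta_m(\theta)\,{\rm d}\theta,\\
R_m(b)&=\int_0^\Lambda(\beta_m(\theta)-b)^+\,{\rm d}\theta.
\end{align*}
In a slot of type $x$, the \emph{threshold policy} $\beta$ moves from level $b$ to a feasible level $b'$ that minimizes
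\begin{equation}\label{eqn:policy}
\gamma_x(b'-b)+R_{m^+(x)}(b').
\end{equation}

Let $c_x(\lambda)=\max_{\delta\in U_x}\{\lambda\delta-\gamma_x(\delta)\}$ be the gain available in a slot when stored energy is valued at $\lambda$. We define the \emph{guarantee} of $\beta$ for type $x$ by
\begin{equation}\label{eqn:h}
h_x(\beta)=\min_{0\le\lambda\le\Lambda}\big\{c_x(\lambda)+\Phi_{m^-(x)}(\lambda)-\Phi_{m^+(x)}(\lambda)\big\}.
\end{equation}
This quantity is concave in $\beta$ and does not involve the battery level.

\begin{lemma}\label{lem:path}
For every input, every initial level and every $T$, the threshold policy $\beta$ satisfies
\begin{equation*}
S_T\ge\sum_{t<T}h_{X(t)}(\beta)-\Bmax\Lambda.
\end{equation*}
\end{lemma}

Fixed schedules correspond to constant curves $\beta_m\equiv b_m$. For these, the definition of $c_x$ gives
\begin{equation}\label{eqn:constant}
h_x(\beta)\ge-\gamma_x(\delta)\quad\text{if }\delta=b_{m^+(x)}-b_{m^-(x)}\in U_x.
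\end{equation}

We now maximize the mean guarantee. Let $0=\lambda_0<\dots<\lambda_K=\Lambda$ consist of $0$, $\Lambda$ and all slopes of the $\gamma_x$, and put $\ell_k=\lambda_k-\lambda_{k-1}$. In the base model, $K$ is at most twice the number of price levels. Consider step curves with $\beta_m=\beta_{m,k}$ on $(\lambda_{k-1},\lambda_k]$ and $\beta_m(0)=\beta_{m,1}$, where
\begin{equation}\label{eqn:monotone}
\Bmax\ge\beta_{m,1}\ge\dots\ge\beta_{m,K}\ge0,\qquad m\in\M.
\end{equation}
Each $c_x$ is linear between grid points, so the minimum in~\eqref{eqn:h} is attained on the grid. The best mean guarantee of step curves is therefore the value $V(\mu)$ of the linear program
\begin{align}
\max\ &\sum_{x}\mu(x)w_x\quad\text{subject to \eqref{eqn:monotone} and}\label{eqn:LP}\\
&w_x\le c_x(\lambda_k)+\sum_{j=1}^k\ell_j\big(\beta_{m^-(x),j}-\beta_{m^+(x),j}\big)\nonumber
\end{align}
for all $x\in\Omega$ and $0\le k\le K$. Our main result is that no policy of any form can guarantee more.

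\begin{theorem}\label{thm:minimax}
Let $\mu$ be balanced. The value of~\eqref{eqn:problem} is $V(\mu)$, and it is unchanged if the supremum and infimum are interchanged. More precisely:

(i) If $\beta^*$ solves~\eqref{eqn:LP}, then the threshold policy $\beta^*$ has $\liminf_T\E S_T/T\ge V(\mu)$ on every input consistent with $\mu$.

(ii) There is a stationary Markov chain $(X(t),\lambda(t))$ on $\Omega\times\{\lambda_0,\dots,\lambda_K\}$ such that $X$ is an input, $X(t)$ has law $\mu$, and every policy satisfies
\begin{equation*}
\E S_T\le TV(\mu)+\Bmax\Lambda\qquad\text{for all }T.
\end{equation*}
This includes policies that know the law of the chain and also observe $\lambda(t)$.

(iii) If the types with $\mu(x)>0$ form a connected graph, then~\eqref{eqn:problem} also has value $V(\mu)$ when only deterministic inputs are allowed.
\end{theorem}

Program~\eqref{eqn:LP} has $|\M|K+|\Omega|$ variables and $(|\M|+|\Omega|)(K+1)$ constraints. For rational data, exact minimax thresholds are thus computable in time polynomial in the binary length of the data. The chain in~(ii) comes from a second linear program, which attaches to the input a shadow price $\lambda(t)$ that offers as little profit as possible.

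In the base model, the minimax policy has the form found in~\cite{VHMS13}.

\begin{corollary}\label{col:two}
In the base model, put
\begin{equation*}
\beta_x^-=\beta_{m^+(x)}\big(p(x)/\eta_c\big),\qquad
\beta_x^+=\beta_{m^+(x)}\big(\eta_dp(x)\big).
\end{equation*}
Then $\beta_x^-\le\beta_x^+$, and~\eqref{eqn:policy} is minimized by moving towards the nearest point of $[\beta_x^-,\beta_x^+]$, as far as $U_x$ allows.
\end{corollary}

For transition frequencies, the thresholds depend only on the current observation. So the policy class of~\cite[Theorem~1]{VHMS13} remains optimal, in the minimax sense, when the Markov property is removed. For hourly histograms, the thresholds depend only on the hour and the price, and are non-increasing in the price. This monotonicity was shown for i.i.d.\ inputs in~\cite[Proposition~3]{VHMS13}, and it can fail when a particular Markov law is known~\cite[Example~1]{VHMS13}.

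\section{Computing the thresholds}\label{sec:thresholds}

In this section we solve~\eqref{eqn:LP} more explicitly in three cases. We begin with a battery that can be filled or emptied in one slot.

\begin{proposition}\label{pro:fast}
In the lossless model, assume that $U_x\supseteq[-\Bmax,\Bmax]$ for all $x$. Define
\begin{equation*}
F_m(\theta)=\sum_x\mu(x)\big(\indi{m^-(x)=m}-\indi{m^+(x)=m}\big)\min\{p(x),\theta\},
\end{equation*}
and let $\theta_m$ maximize $F_m$ on $[0,\Lambda]$. Then $V(\mu)=\Bmax\sum_mF_m(\theta_m)$. A minimax policy fills the battery if $p(x)\le\theta_{m^+(x)}$, and empties it otherwise.
\end{proposition}

Next we allow losses and binding limits, and consider hourly histograms. Let $\delta_x(k)$ be the slope of $c_x$ on $[\lambda_{k-1},\lambda_k]$, which is the best move when stored energy has a value in this interval. In the base model,
\begin{equation*}
\delta_x(k)=\begin{cases}
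\max U_x,&\lambda_{k-1}\ge p(x)/\eta_c,\\
\min U_x,&\lambda_k\le\eta_dp(x),\\
0,&\text{otherwise}.
\end{cases}
\end{equation*}
Call the types \emph{ordered} if the vectors $\delta_x$ and $\delta_y$ are componentwise comparable whenever $x$ and $y$ belong to the same hour. In the base model this holds if $U_x$ depends only on the hour. It also holds if, within each hour, the demand is a non-decreasing function of the price.

\begin{theorem}\label{thm:flow}
For hourly histograms with ordered types, let $\beta^*$ minimize
\begin{equation*}
\Psi(\beta)=\sum_{x}\sum_{k=1}^K\mu(x)\ell_k\big(\beta_{m^+(x),k}-\beta_{m^-(x),k}-\delta_x(k)\big)^+
\end{equation*}
subject to~\eqref{eqn:monotone}. Then $\beta^*$ is minimax, and
\begin{equation*}
V(\mu)=\sum_x\mu(x)c_x(0)-\Psi(\beta^*).
\end{equation*}
\end{theorem}

After adding one variable fixed at zero, both $\Psi$ and~\eqref{eqn:monotone} involve only differences of two variables. The problem is therefore the dual of a minimum-cost flow problem with $HK+1$ nodes, and can be solved in strongly polynomial time~\cite{Orlin93}.

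The third case shows when histograms cannot justify reacting to the price at all.

\begin{proposition}\label{pro:timer}
Consider hourly histograms in the lossless model, with $U_x$ depending only on the hour. Assume that the price distributions of any two hours are comparable in first-order stochastic dominance. Then there are constant minimax curves, and $V(\mu)$ equals the savings per slot of the best daily schedule for the mean prices.
\end{proposition}

The proof uses that an optimal lossless schedule depends only on the ranking of the prices, a point also stressed in~\cite{LT26}. Without the dominance condition, feedback can be essential. Both examples below have $H=2$, $\Bmax=1$, $U_x=[-1,1]$ and no losses.

\begin{example}\label{exa:spread}
Let the price be $1$ in hour $0$, and equally often $0$ or $2$ in hour $1$. Every fixed schedule saves nothing. Proposition~\ref{pro:fast} gives a guarantee of $1/2$ per day. A clairvoyant controller saves $1$ per day on every consistent input.
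\end{example}

\begin{example}\label{exa:loss}
Let the price be uniform on $\{1,7,9\}$ in hour $0$ and on $\{5,6,11\}$ in hour $1$. The policy that is optimal for independent hours, with the discount factor $0.99$ of~\cite{VHMS13}, is predicted to save $22/9$ per day. On suitable periodic inputs with exactly these histograms, its savings per day are arbitrarily close to $-1/3$. The minimax policy saves at least $5/3$ per day on every consistent input. The calculations are in Appendix~\ref{sec:details}.
\end{example}

\section{Using more data}\label{sec:data}

\subsection{Longer windows}

Let $Z(0),Z(1),\dots$ be a stationary process of observations with values in a finite set $\mathcal{Z}$. Each observation determines the cost function and the feasible interval of its slot. Let $S_T^*$ be the largest expected savings over $T$ slots for a controller that knows the law of $Z$ and starts empty.

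For $n\ge1$, take as types the words of length $n+1$ that have positive probability. Let $\mu_n$ be their law and put $V_n=V(\mu_n)$. The next result bounds the loss from knowing only $\mu_n$.

\begin{theorem}\label{thm:windows}
(i) The limit $V_\infty=\lim_TS_T^*/T$ exists, and $V_n\uparrow V_\infty$.

(ii) If $Z$ is Markov, then $V_n\ge V_\infty-\Bmax\Lambda/(n+1)$.

(iii) If $Z$ is Markov, the model is lossless, and $U_x\supseteq[-\Bmax/\tau,\Bmax/\tau]$ for all $x$ and some $\tau\ge1$, then
\begin{equation*}
V_n\ge\frac{n}{n-1+\tau}\,V_\infty.
\end{equation*}
For $n=1$ and every integer $\tau$, this factor cannot be improved.
\end{theorem}

Here $\tau$ bounds the number of slots needed to fill or empty the battery. Under the conditions of~(iii), windows a few times longer than $\tau$ secure most of the savings of the Markov model, on every input with the same window frequencies. The factor does not depend on the prices or the transition probabilities.

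\subsection{Learning the thresholds}

We now assume that no frequencies are given. The controller knows only $\M$, $\Bmax$, $\Lambda$ and the horizon $T$, and sees each type when it occurs. The set $\Omega$ need not be known, so prices and demands need not be rounded.

Since the guarantee is concave, we can apply online gradient ascent~\cite{Zinkevich03}. Put $\epsilon=(\Bmax/4)\sqrt{|\M|/T}$ and start from $\beta_m\equiv\Bmax/2$. In a slot of type $x$, the \emph{learning policy} takes three steps.
\begin{enumerate}
\item Act according to~\eqref{eqn:policy} with the current curves, and find a minimizer $\lambda$ in~\eqref{eqn:h}.
\item On $[0,\lambda]$, add $\epsilon$ to $\beta_{m^-(x)}$ and subtract $\epsilon$ from $\beta_{m^+(x)}$.
\item Project these functions in $L^2[0,\Lambda]$ onto the set of threshold curves.
\end{enumerate}
The last step is an isotonic regression followed by clipping to $[0,\Bmax]$, so the curves remain step functions.

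\begin{theorem}\label{thm:online}
(i) On every input, the learning policy satisfies
\begin{equation*}
S_T\ge\sup_\beta\sum_{t<T}h_{X(t)}(\beta)-\Bmax\Lambda\big(\sqrt{|\M|T}+1\big).
\end{equation*}
If the input ends in the modulating state where it began, then its empirical distribution $\hat\mu$ is balanced and the supremum is at least $TV(\hat\mu)$.

(ii) Let $H$ be a multiple of $4$ and $T$ a multiple of $H$. For hourly histograms in the setting of Proposition~\ref{pro:fast}, with $B(0)=0$, every policy has a deterministic input on which
\begin{equation*}
\E S_T\le TV(\hat\mu)-\Bmax\Lambda\sqrt{HT}/28.
\end{equation*}
\end{theorem}

Combining the last two theorems gives a controller that is universal in the sense familiar from sequential prediction~\cite{MOSW02}.

\begin{corollary}\label{col:universal}
Choose $n=n(T)\to\infty$ with $n+|\mathcal{Z}|^n=o(T)$. Remain idle for $n$ slots, and then run the learning policy with $\M=\mathcal{Z}^n$. Starting empty, $\E S_T/T\to V_\infty$ for every stationary process on $\mathcal{Z}$.
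\end{corollary}

\section{Extensions \& Outlook}\label{sec:outlook}

Our argument requires that the cost and the feasibility of a move depend on the level only through the capacity constraint. It therefore does not cover the level-dependent rate limits allowed in~\cite{VHMS13}. We also leave open the case of several coupled batteries, and the size of $V_n/V_\infty$ on market data. Three other extensions follow from the same proofs.

\subsection{Finite horizon and discounting}

Suppose that the modulating state includes the time $t=0,\dots,T$. At time $0$ there is a single state $o$, which we identify with the single state at time $T$. The law $\mu_t$ of each $X(t)$ is prescribed, and $\mu=\sum_{t<T}\mu_t$ satisfies~\eqref{eqn:balance}. A discount factor $\alpha$ is included by multiplying the costs of slot $t$ by $\alpha^t$. In this setting there is no boundary term.

\begin{proposition}\label{pro:finite}
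Let $B(0)=0$. The max-min and the min-max of $\E S_T$, over policies and inputs with the prescribed laws, both equal the value of~\eqref{eqn:LP} with the extra constraint $\beta_o\equiv0$. The corresponding threshold policy is minimax.
\end{proposition}

\subsection{Partially known frequencies}

Suppose we only know that all limit points of the frequencies lie in a compact convex set $\mathcal{Q}$ of balanced vectors. This describes confidence regions, or separate histograms for price and demand. The function $\sum_x\mu(x)h_x(\beta)$ is linear in $\mu$, and concave and continuous on the polytope~\eqref{eqn:monotone}. By the minimax theorem and Lemma~\ref{lem:path}, one threshold policy guarantees $\min_{\mu\in\mathcal{Q}}V(\mu)$. By Theorem~\ref{thm:minimax}(ii), no policy guarantees more.

\subsection{Local generation and load-dependent tariffs}

Let $d(x)$ be the demand net of local generation, and let the bill be a non-decreasing, convex, piecewise linear function of the net load $d(x)+\delta^+/\eta_c-\eta_d(-\delta)^+$. This covers exports at a reduced price and surcharges above a load limit. The resulting $\gamma_x$ has the properties listed in Section~\ref{sec:model}, so Theorem~\ref{thm:minimax} applies. The rule~\eqref{eqn:policy} may then have more than two thresholds.

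\section{Conclusions}\label{sec:conclusions}

We determined the long-run savings that a single battery with convex costs and level-independent limits can guarantee from finite frequency data. Threshold policies are minimax without any independence or Markov assumption, and their exact thresholds come from a linear program of polynomial size. The same concave guarantee allows the thresholds to be learned online. With growing windows, it recovers the optimal savings for every stationary finite-valued input.

\appendix

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{IEEEproof}
Since $\beta_m$ is non-increasing, for every real $b$ we have
\begin{equation}\label{eqn:conjugate}
R_m(b)=\max_{0\le\lambda\le\Lambda}\{\Phi_m(\lambda)-\lambda b\}.
\end{equation}
Consider a slot of type $x$ from $m$ to $m'$, in which the policy moves from $b$ to $b'$. The function $R_{m'}$ has slope $-\Lambda$ on $(-\infty,0]$ and slope $0$ on $[\Bmax,\infty)$. Hence $\gamma_x(\delta)+R_{m'}(b+\delta)$ is non-increasing where $b+\delta\le0$, and non-decreasing where $b+\delta\ge\Bmax$. Since $0\in U_x$, its minimum over $U_x$ is attained at a feasible level. By~\eqref{eqn:conjugate} and the minimax theorem for convex-concave functions,
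\begin{align}
&\gamma_x(b'-b)+R_{m'}(b')\nonumber\\
&\quad=\min_{\delta\in U_x}\max_{\lambda}\{\gamma_x(\delta)+\Phi_{m'}(\lambda)-\lambda(b+\delta)\}\nonumber\\
&\quad=\max_\lambda\{\Phi_{m'}(\lambda)-c_x(\lambda)-\lambda b\}\nonumber\\
&\quad\le\max_\lambda\{\Phi_m(\lambda)-\lambda b\}-h_x(\beta)\nonumber\\
&\quad=R_m(b)-h_x(\beta).\label{eqn:step}
\end{align}
Sum over the slots. The terms $R$ telescope, and $0\le R_m\le\Bmax\Lambda$ on $[0,\Bmax]$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:proof_main}
\begin{IEEEproof}
Part~(i) follows by taking expectations in Lemma~\ref{lem:path}. We prove~(ii) in three steps.

\emph{Step 1: a program for the adversary.} Consider variables $\nu(x,k)\ge0$ and $\pi_m(k,l)\ge0$, with $0\le k,l\le K$, subject to
\begin{align}
\sum_k\nu(x,k)&=\mu(x),\label{eqn:A1}\\
\sum_l\pi_m(k,l)&=\sum_{x:\,m^+(x)=m}\nu(x,k),\label{eqn:A2}\\
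\sum_k\pi_m(k,l)&=\sum_{x:\,m^-(x)=m}\nu(x,l).\label{eqn:A3}
\end{align}
We minimize
\begin{align}
J(\nu,\pi)={}&\sum_{x,k}\nu(x,k)c_x(\lambda_k)\nonumber\\
&+\Bmax\sum_{m,k}\Big(\sum_l\pi_m(k,l)(\lambda_l-\lambda_k)\Big)^+.\label{eqn:J}
\end{align}
Let $\rho_m$ be the common value of the two sides of~\eqref{eqn:balance}. Then
\begin{equation}\label{eqn:uniform}
\nu(x,k)=\frac{\mu(x)}{K+1},\qquad\pi_m(k,l)=\frac{\rho_m}{(K+1)^2}
\end{equation}
is feasible. The feasible set is compact, so a minimum $J^*$ exists.

\emph{Step 2: $J^*\le V(\mu)$.} Write $\Bmax s^+=\max_{0\le a\le\Bmax}as$. By linear programming duality, there are real numbers $w_x$, $u_m(k)$, $v_m(l)$ and $a_m(k)\in[0,\Bmax]$ with $\sum_x\mu(x)w_x=J^*$ and
\begin{align}
w_x&\le c_x(\lambda_k)+v_{m^-(x)}(k)-u_{m^+(x)}(k),\label{eqn:D1}\\
v_m(l)&\le u_m(k)+a_m(k)(\lambda_l-\lambda_k),\label{eqn:D2}
\end{align}
for all indices. Define
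\begin{equation*}
\phi_m(\lambda)=\min_k\{u_m(k)+a_m(k)(\lambda-\lambda_k)\}.
\end{equation*}
This function is concave with slopes in $[0,\Bmax]$. Hence the numbers $\beta_{m,k}=(\phi_m(\lambda_k)-\phi_m(\lambda_{k-1}))/\ell_k$ satisfy~\eqref{eqn:monotone}. By~\eqref{eqn:D2} and the definition of $\phi_m$, we have $v_m(k)\le\phi_m(\lambda_k)\le u_m(k)$. So~\eqref{eqn:D1} gives
\begin{equation*}
w_x\le c_x(\lambda_k)+\phi_{m^-(x)}(\lambda_k)-\phi_{m^+(x)}(\lambda_k).
\end{equation*}
It follows that $\beta$ and $w_x'=w_x-\phi_{m^-(x)}(0)+\phi_{m^+(x)}(0)$ are feasible in~\eqref{eqn:LP}. By~\eqref{eqn:balance}, $\sum_x\mu(x)w_x'=J^*$.

\emph{Step 3: the input.} Given a feasible $(\nu,\pi)$, define a Markov chain on the pairs $(x,\lambda_k)$ with $\nu(x,k)>0$. From $(x,\lambda_k)$, put $m=m^+(x)$ and draw $l$ with probability proportional to $\pi_m(k,l)$. Then draw a type $y$ with $m^-(y)=m$, with probability proportional to $\nu(y,l)$, and move to $(y,\lambda_l)$. By \eqref{eqn:A2}--\eqref{eqn:A3}, the chain is well defined and $\nu$ is stationary. Start it from $\nu$, so that $X(t)$ has law $\mu$ by~\eqref{eqn:A1}.

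For any policy, use $-\gamma_x(\delta)\le c_x(\lambda)-\lambda\delta$ and sum by parts:
\begin{align}
S_T\le{}&\sum_{t<T}c_{X(t)}(\lambda(t))+\lambda(0)B(0)-\lambda(T-1)B(T)\nonumber\\
&+\sum_{t<T-1}B(t+1)\big(\lambda(t+1)-\lambda(t)\big).\label{eqn:parts}
\end{align}
The level $B(t+1)\in[0,\Bmax]$ is determined by the chain up to time $t$ and the policy's own randomness. So each term of the last sum has expectation at most
\begin{equation*}
\Bmax\,\E\Big[\big(\E[\lambda(t+1)-\lambda(t)\mid X(t),\lambda(t)]\big)^+\Big].
\end{equation*}
By~\eqref{eqn:A2}, this is the second term of~\eqref{eqn:J}. We obtain
\begin{equation}\label{eqn:upper}
\E S_T\le TJ(\nu,\pi)+\Bmax\Lambda.
\end{equation}
An optimal $(\nu,\pi)$ now gives~(ii). Parts~(i) and~(ii) determine the value in both orders.

For~(iii), fix $\epsilon>0$. Mix an optimal $(\nu,\pi)$ with a small positive weight of~\eqref{eqn:uniform}, so that $J\le V(\mu)+\epsilon$. A connected graph carrying a positive balanced flow is strongly connected, so the resulting chain is irreducible. Almost every path of $X$ therefore has frequencies $\mu$. Since $|S_T|/T\le\Bmax\Lambda$, Fatou's lemma and~\eqref{eqn:upper} give, for any policy,
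\begin{equation*}
\E\big[\liminf_T\E[S_T\mid X]/T\big]\le V(\mu)+\epsilon.
\end{equation*}
Hence some deterministic consistent input holds that policy to $V(\mu)+\epsilon$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{col:two}}
\begin{IEEEproof}
Let $m=m^+(x)$. Monotonicity of $\beta_m$ gives $\beta_x^-\le\beta_x^+$. By~\eqref{eqn:conjugate}, $\lambda b'+R_m(b')\ge\Phi_m(\lambda)$, and equality holds at $b'=\beta_m(\lambda)$. So this convex function of $b'$ is minimized at $\beta_m(\lambda)$.

Extend~\eqref{eqn:gamma} to all real $\delta$. Up to constants, \eqref{eqn:policy} equals the above function with $\lambda=p(x)/\eta_c$ for $b'\ge b$, and with $\lambda=\eta_dp(x)$ for $b'\le b$. It is therefore minimized over the real line at the point of $[\beta_x^-,\beta_x^+]$ nearest to $b$. By convexity, the feasible level nearest to that point is a constrained minimizer.
\end{IEEEproof}

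\subsection{Proof of Proposition~\ref{pro:fast}}
\begin{IEEEproof}
Here $c_x(p(x))=0$ and $c_x(\lambda)\ge\Bmax|\lambda-p(x)|$, while $\Phi_{m^-(x)}-\Phi_{m^+(x)}$ is $\Bmax$-Lipschitz. So the minimum in~\eqref{eqn:h} is attained at $\lambda=p(x)$. The mean guarantee is then linear in $\beta$ and separates over $m$. The extreme points of~\eqref{eqn:monotone} correspond to $\Phi_m(\lambda)=\Bmax\min\{\lambda,\theta\}$ with $\theta$ on the grid, and contribute $\Bmax F_m(\theta)$. Since $F_m$ is linear between grid points, the formula follows. The curves $\Bmax\indi{\lambda\le\theta_m}$ attain it, and Corollary~\ref{col:two} gives the policy.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:flow}}
\begin{IEEEproof}
Put $\bar c=\sum_x\mu(x)c_x(0)$ and $\Delta_{m,k}=\beta_{m+1,k}-\beta_{m,k}$, with hours taken modulo $H$. For a type $x$ of hour $m$,
\begin{equation}\label{eqn:partial}
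h_x(\beta)=c_x(0)+\min_{0\le j\le K}\sum_{k=1}^j\ell_k\big(\delta_x(k)-\Delta_{m,k}\big).
\end{equation}
Each partial sum is at least the sum of all negative terms. Thus $\sum_x\mu(x)h_x(\beta)\ge\bar c-\Psi(\beta)$, and it remains to prove $V(\mu)\le\bar c-\Psi(\beta^*)$.

Every hour has mass $1/H$. Since the types are ordered, there is a step function $x_m(u)$, $0\le u\le1$, that takes each type $x$ of hour $m$ on a set of measure $H\mu(x)$, and for which $\delta_{x_m(u)}(k)$ is non-decreasing in $u$ for every $k$. Define the convex functions $Q_{m,k}(g)=\int_0^g\delta_{x_m(u)}(k)\,{\rm d}u$. For $G\in[0,1]^{H\times K}$ let
\begin{equation*}
L(\beta,G)=\sum_{m,k}\ell_k\big(Q_{m,k}(G_{m,k})-G_{m,k}\Delta_{m,k}\big).
\end{equation*}
Then $\min_GL(\beta,G)=-H\Psi(\beta)$. By the minimax theorem there is a $G$ with
\begin{equation}\label{eqn:G}
\max_\beta L(\beta,G)\le-H\Psi(\beta^*).
\end{equation}

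We claim that $G_{m,k}$ can be taken non-increasing in $k$. Let $C_m$ be the continuous function on $[0,\Lambda]$ with $C_m(0)=0$ and slope $G_{m,k}$ on $[\lambda_{k-1},\lambda_k]$. Maximizing over the extreme points of~\eqref{eqn:monotone} shows that the left side of~\eqref{eqn:G} equals
\begin{equation}\label{eqn:twoterms}
\sum_{m,k}\ell_kQ_{m,k}(G_{m,k})+\Bmax\sum_m\max_\lambda(C_m-C_{m-1})(\lambda).
\end{equation}
Replace every $C_m$ by its least concave majorant $\hat C_m$. The new slopes are averages of old ones, so they lie in $[0,1]$. For a constant $s$, the bound $C_m\le C_{m-1}+s$ implies $\hat C_m\le\hat C_{m-1}+s$. So the second term of~\eqref{eqn:twoterms} does not increase.

For the first term, let $\lambda_i<\lambda_j$ be consecutive grid points at which $\hat C_m=C_m$. Let $g$ be the slope of $\hat C_m$ between them, and put $e_k=(C_m-\hat C_m)(\lambda_k)\le0$. The number $s_k=\delta_{x_m(g)}(k)$ is a subgradient of $Q_{m,k}$ at $g$. It is non-decreasing in $k$, because each $c_x$ is convex. Since $e_i=e_j=0$,
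\begin{align*}
&\sum_{k=i+1}^j\ell_k\big(Q_{m,k}(G_{m,k})-Q_{m,k}(g)\big)\\
&\quad\ge\sum_{k=i+1}^js_k(e_k-e_{k-1})
=\sum_{k=i+1}^{j-1}e_k(s_k-s_{k+1})\ge0.
\end{align*}
This proves the claim.

Now take any $\beta$. In~\eqref{eqn:partial} for the type $x_m(u)$, choose $j$ to be the number of indices $k$ with $G_{m,k}>u$. By the claim, these indices are exactly $1,\dots,j$. Integrating over $u$ and summing over $m$ gives $H\sum_x\mu(x)h_x(\beta)\le H\bar c+L(\beta,G)$. Together with~\eqref{eqn:G}, this completes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pro:timer}}
\begin{IEEEproof}
Choose distinct numbers $q_m$ that rank the hours consistently with stochastic dominance. Let $(b_m)$ be an optimal periodic schedule for the prices $q_m$, with moves $\Delta_m=b_{m+1}-b_m$. Linear programming duality gives multipliers $y_m$ with two properties. The move $\Delta_m$ maximizes $(y_m-q_m)\delta$ over the feasible interval of hour $m$, and $b_m$ maximizes $(y_m-y_{m-1})b$ over $[0,\Bmax]$.

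For $0<u<1$, let $x_m$ be a type of hour $m$ whose price is the $u$-quantile of that hour. There is a non-decreasing $\psi:\mathbb{R}\to[0,\Lambda]$ with $\psi(q_m)=p(x_m)$ for all $m$. Since $\psi$ reverses no inequality, both properties persist for the prices $p(x_m)$ and the multipliers $y_m'=\psi(y_m)$. Taking $\lambda=y_m'$ in~\eqref{eqn:h}, we get for any curves
\begin{align*}
\sum_mh_{x_m}(\beta)
&\le\sum_m\big[c_{x_m}(y_m')+\Bmax(y_m'-y_{m-1}')^+\big]\\
&=\sum_m\big[(y_m'-p(x_m))\Delta_m+b_m(y_m'-y_{m-1}')\big]\\
&=-\sum_mp(x_m)\Delta_m.
\end{align*}
Integrating over $u$ bounds $HV(\mu)$ by the daily savings of $(b_m)$ at the mean prices. Conversely, by~\eqref{eqn:constant}, $HV(\mu)$ is at least the daily savings of any feasible periodic schedule at the mean prices.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:windows}}
\begin{IEEEproof}
A feasible sequence of moves can be imitated from another initial level, by truncating each move at $0$ and $\Bmax$. From a higher level, only charging moves are shortened, and the savings do not decrease. From a lower level, only discharging moves are shortened, by at most $\Bmax$ in total. The savings then decrease by at most $\Bmax\Lambda$.

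(i) By the first observation and stationarity, $S_T^*$ is superadditive. Since $S_T^*\le T\Bmax\Lambda$, the limit $V_\infty$ exists. Curves for windows of one length can be used for longer windows, so $V_n$ is non-decreasing. Running the minimax policy on $Z$ after $n$ idle slots gives $V_n\le V_\infty$.

Next consider the input of Theorem~\ref{thm:minimax}(ii) for $\mu_n$. Any $n+1$ consecutive observations of this input have the same law as for $Z$. Divide time into blocks of $n+1$ slots, and imitate in each block the optimal policy for $Z$ started empty. Each block saves at least $S_{n+1}^*$ in expectation. Hence
\begin{equation}\label{eqn:block}
V_n\ge S_{n+1}^*/(n+1),
\end{equation}
and the right side tends to $V_\infty$.

(ii) Given the first observation of a block, its remaining observations are independent of the past. By the second observation above, any policy saves at most $S_{n+1}^*+\Bmax\Lambda$ per block in expectation. So $(n+1)V_\infty\le S_{n+1}^*+\Bmax\Lambda$, and~\eqref{eqn:block} gives the result.

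(iii) Write $Z_s^t=(Z(s),\dots,Z(t))$, and let $P(t)$ be the price in slot $t$. For each $T$ take an optimal $T$-slot policy. Along a subsequence of $T$, the limits
\begin{equation*}
f_j(w)=\lim_T\frac1T\sum_{t=j}^{T}\E[B(t)\mid Z_{t-j}^{t-1}=w]\in[0,\Bmax]
\end{equation*}
exist for $1\le j\le n$ and all words $w$ of length $j$ with positive probability. By the Markov property,
\begin{equation}\label{eqn:markov}
\E[B(t)\mid Z_{t-j}^{t}]=\E[B(t)\mid Z_{t-j}^{t-1}].
\end{equation}
So for $j<n$, and $wz$ of positive probability, $f_{j+1}(wz)-f_j(w)$ is a limit of averages of moves made at observation $z$. It therefore lies in the feasible interval of $z$.

Summation by parts gives $S_T=\sum_{0<t<T}B(t)(P(t)-P(t-1))+O(1)$. By~\eqref{eqn:markov} and stationarity, for $1\le j\le n$,
\begin{equation}\label{eqn:value}
V_\infty=\E\big[f_j(Z_{n-j}^{n-1})(P(n)-P(n-1))\big].
\end{equation}
Give the modulating state $m=(z_1,\dots,z_n)$ the constant curve
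\begin{equation*}
b_m=\frac1{n-1+\tau}\sum_{j=1}^nf_j(z_{n-j+1}^n)\in[0,\Bmax].
\end{equation*}
For a type $x=(z_0,\dots,z_n)$, the number $(n-1+\tau)(b_{m^+(x)}-b_{m^-(x)})$ equals
\begin{equation*}
\sum_{j=1}^{n-1}\big[f_{j+1}(z_{n-j}^n)-f_j(z_{n-j}^{n-1})\big]+\big[f_1(z_n)-f_n(z_0^{n-1})\big].
\end{equation*}
The first $n-1$ brackets lie in $U_x$, and the last lies in $[-\Bmax,\Bmax]\subseteq\tau U_x$. By convexity, $b_{m^+(x)}-b_{m^-(x)}\in U_x$. Now \eqref{eqn:constant}, stationarity and~\eqref{eqn:value} give
\begin{equation*}
V_n\ge\E\big[b_{Z_0^{n-1}}(P(n)-P(n-1))\big]=\frac{nV_\infty}{n-1+\tau}.
\end{equation*}

For sharpness, take $\Bmax=\tau$ and $U_x=[-1,1]$. Let the price switch between $0$ and $1$ with probability $\epsilon$ in each slot. Charging at price $0$ and discharging at price $1$ earns $\tau$ whenever $\tau$ zeros are followed by $\tau$ ones. Hence $V_\infty\ge\tau(\epsilon/2)(1-\epsilon)^{2\tau-2}$. Now consider an input with a uniform first price, which alternates forever with probability $\epsilon$ and is otherwise constant. It has the same transition frequencies, and allows long-run savings of at most $\epsilon/2$. So $V_1\le\epsilon/2$, and we let $\epsilon\to0$.
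\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:online} and Corollary~\ref{col:universal}}
\begin{IEEEproof}
(i) We work in the Hilbert space $L^2[0,\Lambda]^{\M}$, where the families of threshold curves form a closed convex set. Let $\beta^t$ be the family used in slot $t$, and let $\epsilon g^t$ be the change made in step~2. Then $\|g^t\|^2\le2\Lambda$. Evaluating~\eqref{eqn:h} at the minimizer of step~1 gives, for every $\beta$,
\begin{equation*}
h_{X(t)}(\beta)-h_{X(t)}(\beta^t)\le\langle g^t,\beta-\beta^t\rangle.
\end{equation*}
Projections are non-expansive, so
\begin{equation*}
2\epsilon\langle g^t,\beta-\beta^t\rangle\le\|\beta^t-\beta\|^2-\|\beta^{t+1}-\beta\|^2+2\epsilon^2\Lambda.
\end{equation*}
Since $\|\beta^0-\beta\|^2\le|\M|\Lambda\Bmax^2/4$, summation yields
\begin{equation*}
\sum_{t<T}\big(h_{X(t)}(\beta)-h_{X(t)}(\beta^t)\big)\le\frac{|\M|\Lambda\Bmax^2}{8\epsilon}+\epsilon\Lambda T.
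\end{equation*}
In one slot each curve changes by at most $\epsilon\sqrt\Lambda$ in $L^2$, and hence by at most $\epsilon\Lambda$ in $L^1$. So each $R_m$ changes by at most $\epsilon\Lambda$, uniformly. Summing~\eqref{eqn:step} with the current curves gives
\begin{equation*}
S_T\ge\sum_{t<T}h_{X(t)}(\beta^t)-\epsilon\Lambda T-\Bmax\Lambda.
\end{equation*}
Combine the two bounds and substitute the value of $\epsilon$.

(ii) Divide each day into groups of four hours with prices $\Lambda/2$, $\Lambda\xi$, $0$, $\Lambda$. Here the $\xi$ are independent fair bits, one for each group and day. The expected price increment is positive only from the third to the fourth hour of a group. Applying~\eqref{eqn:parts} with $\lambda(t)$ equal to the price shows that every policy has $\E S_T\le\Bmax\Lambda T/4$.

Let $Y_i$ be the sum of $2\xi-1$ over the $N=T/H$ days for group $i$. Proposition~\ref{pro:fast}, with each $\theta$ restricted to $\{0,\Lambda\}$, gives
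\begin{equation*}
TV(\hat\mu)\ge\Bmax\Lambda\Big(\frac T4+\frac12\sum_{i=1}^{H/4}Y_i^+\Big).
\end{equation*}
By H\"older's inequality, $\E|Y_i|\ge(\E Y_i^2)^{3/2}/(\E Y_i^4)^{1/2}\ge\sqrt{N/3}$. By symmetry, $\E Y_i^+=\E|Y_i|/2$. Thus $\E[TV(\hat\mu)-S_T]\ge\Bmax\Lambda\sqrt{HT}/(16\sqrt3)$. Since $16\sqrt3<28$, some realization of the bits has the stated property.

For the corollary, apply~(i) with the minimax curves for $\mu_n$, extended arbitrarily to words of probability zero. Taking expectations gives
\begin{equation*}
(T-n)V_n-\Bmax\Lambda\big(\sqrt{|\mathcal{Z}|^nT}+1\big)\le\E S_T\le S_T^*.
\end{equation*}
Divide by $T$ and use Theorem~\ref{thm:windows}(i).
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pro:finite}}
\begin{IEEEproof}
If $\beta_o\equiv0$, then $R_o=0$ on $[0,\Bmax]$. Summing~\eqref{eqn:step} gives $S_T\ge\sum_th_{X(t)}(\beta)$.

For the converse, repeat Appendix~\ref{sec:proof_main} with the terms $m=o$ removed from the second sum in~\eqref{eqn:J}. In the dual we then have $a_o(k)=0$, so $\phi_o$ is constant and $\beta_o\equiv0$. Start the chain from the restriction of $\nu$ to the types of slot $0$. Its law at time $t<T$ is the restriction of $\nu$ to the types of slot $t$. In~\eqref{eqn:parts} the boundary terms are non-positive, and the last sum contains no transition through $o$. Hence $\E S_T\le J^*$, which is at most the value of the constrained program.
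\end{IEEEproof}

\subsection{Details of Example~\ref{exa:loss}}\label{sec:details}

Every level can be reached in every slot. Under independence it is therefore optimal to fill the battery exactly when the price is below $0.99$ times the next hour's mean. The two means are $17/3$ and $22/3$. So this policy fills at prices $1$ and $7$ in hour $0$, fills at price $5$ in hour $1$, and empties otherwise. Its predicted daily savings are $\frac13(\frac{19}3+\frac13+\frac23)=\frac{22}9$.

Now let $N$ days with prices $(1,5)$ be followed by $N$ days with prices $(7,6)$ and $N$ days with prices $(9,11)$, and repeat. The battery stays full in the first phase and empty in the third. In the second phase it loses $1$ per day. The average daily savings are $-1/3+O(1/N)$.

Finally, in Proposition~\ref{pro:fast} we have $F_0=-F_1$. The function $6F_1$ has slope $1$ on $(1,5)$ and $(9,11)$, slope $-1$ on $(6,7)$, and slope $0$ elsewhere. So $\max F_1=5/6$ and $\max F_0=0$, which gives $5/3$ per day.

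\end{document}
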